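# Near-Optimal Search in Continuous Domains: A Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the forward search of Ieong, Lambert, Shoham and Brafman for deterministic planning with Lipschitz transitions, Lipschitz costs and a Lipschitz admissible heuristic. Given an accuracy $\epsilon$ and a depth $d$, it is claimed to return a lower bound $L$ on the optimal cost, together with a complete plan or a $d$-step partial plan whose cost plus heuristic value is at most $L+\epsilon$. We prove this from two telescoping sums and one separation inequality, after two corrections. First, the slopes used by the search are set according to the height of the explored subtree. Second, the optimal cost must be approachable by plans of at least $d$ actions, as it is when waiting at a goal is free. Without such a hypothesis, we show that the claim fails for every deterministic algorithm that learns the transitions by evaluating them. Under the original hypotheses alone, the same proof gives the lower bound and the $\epsilon$-guarantee for a variant that may also return a shorter partial plan with a small final heuristic value.

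## Introduction

A rover that receives occasional driving commands and a program that plays billiards both make a few decisions, each from a continuum of options. Motivated by these examples, Ieong *et al.* (2007) designed a tree search that uses Lipschitz continuity to bound the cost of actions it has never tried. Their main result has four parts: the search halts, it reports a valid lower bound, a complete output is $\epsilon$-optimal, and a partial output is $\epsilon$-optimal as judged by the heuristic.

Their argument, the only one we know of for this search, is a chain. An inequality on differences of minima gives the Lipschitz continuity of a $k$-step value function. That supports a loop invariant. The invariant then gives termination by contradiction, since the root's estimate would otherwise grow without bound. The continuity lemma is only sketched, and the last step passes from repeated growth to unbounded growth without justification.

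Our contribution is a proof with no value function, no comparison of minima and no growth argument. Its only estimate concerns the effect of changing one action in a fixed sequence. Following an arbitrary plan down the tree gives the lower bound. Following the algorithm's own path gives near-optimality. Termination holds because actions sampled at the same node cannot be close together.

The published claim cannot be proved exactly as stated, because it is false (Proposition 1). The original analysis bounds plans that continue for $k$ more steps, and then applies the bound to plans that finish sooner. We make the missing hypothesis explicit as Assumption 3, and prove in Theorem 5 what can still be guaranteed without it. We also amend the algorithm's rule for choosing slopes.

The techniques come from two sources: Lipschitz optimization and multistage planning. Saw-tooth bounds are due to Piyavskii (1972) and Shubert (1972). That their method samples well-separated points is known; see Bouttier *et al.* (2020). Our termination proof applies that argument at each node. Our counterexample uses the standard device of hiding a bump between sample points (see Bachoc, Cesari, & Gerchinovitz 2021).

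In planning, Lipschitz bounds on whole action sequences underlie the optimistic search of Buşoniu, Páll, and Munos (2018). Ahmed, Cabral, and da Costa (2019) prove convergence for a method that places cones in the state space, and Leclère (2026) analyzes such methods by telescoping along a trajectory. These works concern other algorithms, and our proofs invoke none of their results.

We first fix the model and describe the algorithm. We then state and prove the guarantees, and finally examine problems in which Assumption 3 fails.

## Model & Terminology

**Definition 1.** A planning problem consists of

- a state space $\mathcal S\subseteq\mathbb R^n$, a start $s_0\in\mathcal S$ and a goal set $\mathcal G\subset\mathcal S$;
- a closed, bounded box of actions $\mathcal A\subset\mathbb R^m$;
- transitions $T:\mathcal S\times\mathcal A\to\mathcal S$ and costs $C:\mathcal S\times\mathcal A\to\mathbb R_+$;
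- an admissible heuristic $H:\mathcal S\to\mathbb R_+$, meaning that every action sequence leading from $s$ into $\mathcal G$ costs at least $H(s)$. The empty sequence counts, so $H=0$ on $\mathcal G$. $\triangleleft$

A *plan* $p$ is a sequence of $|p|$ actions applied from $s_0$, and $pa$ denotes $p$ followed by $a$. We write $s_p$ for its final state and $g(p)$ for its total cost. As in A\*, let
$$f(p)=g(p)+H(s_p).$$
The plan is *complete* if $s_p\in\mathcal G$, and *partial* otherwise. The optimal cost $C^*$ is the infimum of $g$ over complete plans. Admissibility gives
$$f(p)\le g(x)\quad\text{whenever $p$ is a prefix of a complete plan $x$.}\tag{1}$$

The first two assumptions are those of Ieong *et al.*

**Assumption 1.** Some plan is complete, and $\mathcal G$ is open. $\triangleleft$

**Assumption 2** (Lipschitz continuity). For fixed norms and known constants,
$$\begin{aligned}
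\|T(s,a)-T(s',a')\|&\le t_s\|s-s'\|+t_a\|a-a'\|,\\
|C(s,a)-C(s',a')|&\le c_s\|s-s'\|+c_a\|a-a'\|,\\
|H(s)-H(s')|&\le h_s\|s-s'\|.\qquad\triangleleft
\end{aligned}$$

The third is in force only where we mention it.

**Assumption 3** (Padding). The infimum of $g$ over complete plans with at least $d$ actions equals $C^*$. $\triangleleft$

This holds for every $d$ if each goal state has a free action that stays in $\mathcal G$, a common convention in shortest-path problems. It also holds if one can wait for free at $s_0$.

## Algorithm

We restate the search of Ieong *et al.* for $\epsilon>0$ and $d\ge1$. To shorten the formulas, a node's estimate includes the cost already paid to reach it.

### Data Structure

The nodes of the tree are plans. The root is the empty plan $\emptyset$, and the children of $q$ have the form $qb$. Each node has an *estimate* $E(q)$, which is assigned the initial value $f(q)$ when the node is created. Let
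$$N(j)=c_a+c_st_a\sum_{l=0}^{j-1}t_s^{\,l}+h_st_at_s^{\,j}.$$

Whenever a value $y$ is assigned to $E(qb)$, initially or later, the parent $q$ stores the *cone*
$$a\mapsto y-\mu\|a-b\|,\qquad \mu=\max_{0\le j\le h}N(j),$$
where $h$ is the current height of the subtree at $qb$. Stored cones are never changed or removed. The *saw-tooth function* $M_q$ is their pointwise maximum.

The choice of $\mu$ is our amendment. The original takes $N(j)$, where $j$ is the distance from $qb$ down to the latest sample. An estimate can, however, rest on older samples at other depths, so we allow for all of them. We make no claim for the original rule.

### Base algorithm

**Main Algorithm.** Create the root and repeat the following steps.[^1]

1. ⟨select⟩ Set $p\leftarrow\emptyset$. While $p$ has a child whose estimate is at most $E(p)+\epsilon/2^{|p|+1}$, replace $p$ by its child of least estimate. If the resulting $p$ is complete or $|p|=d$, return $p$ and $L=E(\emptyset)$.
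2. ⟨expand⟩ If $p$ is a leaf, create $pa$, where $a$ is the center of $\mathcal A$.
3. ⟨resample⟩ Otherwise create $pa$, where $a$ minimizes $M_p$ over $\mathcal A$.
4. ⟨update⟩ For each $q$ from $p$ up to the root, assign $E(q)\leftarrow\min_{\mathcal A} M_q$.

Step 4 may stop at the first estimate that does not change. This has no effect on the proofs.

[^1]: The tolerances are the original ones when the root is counted as depth 1. Where the original pseudocode and its explanation differ, we follow the explanation. We omit an undefined instruction in Step 4 to update the children's estimates, which the original rectangle version also omits.

### Handling updates of the saw-tooth function

Since minimizing $M_q$ can be expensive, Ieong *et al.* also give a *rectangle version*. Each expanded node $q$ keeps a subdivision of $\mathcal A$ into closed boxes. The value of a box $R$ is
$$v_q(R)=\max_{\text{cones }\gamma\text{ stored at }q}\ \min_{a\in R}\gamma(a).$$
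Step 2 starts with the single box $\mathcal A$. Step 3 bisects the longest edge of a box of least value. In both steps, the lowest and highest corners of each new box are sampled, unless they are already children. Step 4 assigns $E(q)\leftarrow\min_Rv_q(R)$.

In either version, the value assigned in Step 4 is at most $M_q(a)$ for every $a\in\mathcal A$.

## Formal guarantees

The following hold under Assumptions 1 and 2, for both versions of the algorithm above. The numbering matches that of Ieong *et al.*

**Theorem 1.** *Main Algorithm halts.*

**Theorem 2.** *The returned value satisfies $L\le g(x)$ for every complete plan $x$ with $|x|\ge d$. Under Assumption 3, therefore, $L\le C^*$.*

**Theorem 3.** *If the returned plan $p$ is complete, then $g(p)\le L+\epsilon$. Under Assumption 3, this is at most $C^*+\epsilon$.*

**Theorem 4.** *If the returned plan $p$ is partial, then $|p|=d$ and $g(p)+H(s_p)\le L+\epsilon$. Under Assumption 3, this is at most $C^*+\epsilon$.*

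Theorem 4 is the precise sense in which, as far as the heuristic can tell, $p$ may extend to an $\epsilon$-optimal plan.

We need one lemma. Its proof is a direct computation, given in the Appendix.

**Lemma 1.** *For any two plans of length $k$,*
$$|f(x_1,\dots,x_k)-f(b_1,\dots,b_k)|\le\sum_{i=1}^kN(k-i)\,\|x_i-b_i\|.$$

*Proof (Theorem 2).* We trace $L$ back to the initial estimate of some node, letting the actions $x_1,x_2,\dots$ of $x$ choose the route. Start with $q_0=\emptyset$ and the assignment of $y_0=L$ to its estimate.

Suppose we have reached an assignment of $y_{i-1}$ to $E(q_{i-1})$. If it is the initial assignment, stop. Otherwise $q_{i-1}$ had a child, so $i\le d$ and $x_i$ exists. At that moment $y_{i-1}\le M_{q_{i-1}}(x_i)$. Take a cone that was then highest at $x_i$, and let $\mu_i$ be its slope. It came from an earlier assignment of a value $y_i$ to a child $q_i=q_{i-1}b_i$, so
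$$y_{i-1}\le y_i-\mu_i\|x_i-b_i\|.\tag{2}$$
Continue from that assignment.

The trace stops at some $k\le d$, with $y_k=f(b_1,\dots,b_k)$. It moves backward in time, so $q_k$ was already in the tree when each chosen cone was stored. Hence $\mu_i\ge N(k-i)$. Summing (2), and then using Lemma 1 and (1),
$$L\le f(b_1,\dots,b_k)-\sum_{i=1}^kN(k-i)\|x_i-b_i\|\le f(x_1,\dots,x_k)\le g(x).\qquad\square$$

*Proof (Theorems 3 and 4).* Summing the tolerances along the last descent gives
$$E(p)\le L+\sum_{i=1}^{|p|}\epsilon/2^i\le L+\epsilon.\tag{3}$$
The returned node is complete or has length $d$. Such nodes are never expanded, so $E(p)=g(p)+H(s_p)\ge g(p)$. The bounds involving $C^*$ follow from Theorem 2. □

It remains to prove termination, for which we need none of the preceding results.

*Proof (Theorem 1).* Nodes have depth at most $d$, so all slopes are bounded by some $\lambda>0$. Let $\delta=\epsilon/2^d$. When Step 3 is reached at $p$, we have $|p|<d$ and the descent has rejected every child. Thus $E(p)<E(pb)-\delta$ for every existing child $pb$.

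In the base version, the new action $a$ therefore satisfies
$$E(pb)-\lambda\|a-b\|\le M_p(a)=E(p)<E(pb)-\delta,$$
so $\|a-b\|>\delta/\lambda$. The bounded set $\mathcal A$ has room for at most some finite number $B$ of points that are pairwise this far apart. Every iteration that does not return adds a node to a tree of depth at most $d$ and branching at most $B$. So there are at most $B+\dots+B^d$ such iterations.

In the rectangle version, let $R$ be the box being bisected and $b$ one of its sampled corners. Then
$$E(pb)-\lambda\operatorname{diam}R\le v_p(R)=E(p)<E(pb)-\delta,$$
so $\operatorname{diam}R>\delta/\lambda$. Any $m$ successive bisections at least halve a box's longest edge, so boundedly many boxes of this size can arise. Each node is therefore resampled boundedly often and has boundedly many children. Again the number of iterations is finite. □

### Problems without padding

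No choice of slopes or sampling rule would allow Assumption 3 simply to be dropped.

**Proposition 1.** *Let $d\ge2$ and $\epsilon<1$. No deterministic algorithm that accesses $T$ only through evaluations and its Lipschitz constants can, on every problem satisfying Assumptions 1 and 2, halt with either an $\epsilon$-optimal complete plan or a partial plan of length $d$.*

*Proof.* Take $\mathcal S=\mathbb R$, $\mathcal A=[0,1]$, $s_0=0$, $\mathcal G=(1,\infty)$, $C\equiv1$, and
$$H(s)=\min\{1,\max\{0,1-s\}\},\qquad T(s,a)=s+1+\beta(a),$$
where $\beta\ge0$ is 1-Lipschitz. The heuristic is admissible, and both assumptions hold with all constants equal to 1.

For $\beta=0$, a plan is complete exactly when it has at least two actions, so the algorithm must return such a plan. It does so after evaluating $T$ at finitely many actions. Now let $\beta$ be a nonzero tent function that vanishes at all of them. The run is unchanged, and its output is a complete plan of cost at least 2. But one action now reaches the goal, so $C^*=1$. □

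In particular, Theorems 1 and 3 of Ieong *et al.* cannot both hold as printed. The obstacle is that finitely many samples cannot distinguish reaching the goal from almost reaching it. As in $\delta$-complete reachability analysis (Gao *et al.* 2014), we can remove it by allowing an answer of the second kind.

Let $\rho\ge0$ be a function on $\mathcal S$ that vanishes on $\mathcal G$, can be evaluated, and has a known Lipschitz constant. One can always take $\rho=H$, or the distance to $\mathcal G$ when it is available. Fix $K>0$ and put $U(q)=f(q)+K\rho(s_q)$. The *capped algorithm* makes three changes:

- Step 4 assigns the smaller of its usual value and $U(q)$.
- Step 1 also returns if the selected node has $E(p)=U(p)$.
- In $N$, the constant $h_s$ is increased by $K$ times the Lipschitz constant of $\rho$.

**Theorem 5.** *Under Assumptions 1 and 2 alone, the capped algorithm halts with $L\le C^*$ and $f(p)\le L+\epsilon$. The plan $p$ is complete (and hence $\epsilon$-optimal), or has length $d$, or satisfies $\rho(s_p)\le(C^*+\epsilon)/K$.*

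The proof adds one stopping case to the trace above and is given in the Appendix.

## Concluding Remarks

With the amended slopes and Assumption 3, all four guarantees of Ieong *et al.* follow by summing (2), summing the tolerances in (3), and observing that sibling actions are separated. Termination no longer depends on the lower bound or on the existence of a complete plan, and it comes with a bound on the number of iterations.

Under Assumption 3, Lemma 1 also gives the familiar error bound for exhaustive search on a uniform grid in $\mathcal A^d$. The argument here shows that the same lemma suffices for the adaptive search. We leave open whether the original slope rule is sound under Assumption 3.

## References

Ahmed, S.; Cabral, F. G.; and da Costa, B. F. P. 2019. Stochastic Lipschitz dynamic programming. arXiv:1905.02290.

Bachoc, F.; Cesari, T.; and Gerchinovitz, S. 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

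Bouttier, C.; Cesari, T.; Ducoffe, M.; and Gerchinovitz, S. 2020. Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390.

Buşoniu, L.; Páll, E.; and Munos, R. 2018. Continuous-action planning for discounted infinite-horizon nonlinear optimal control with Lipschitz values. *Automatica* 92:100–108.

Gao, S.; Kong, S.; Chen, W.; and Clarke, E. 2014. Delta-complete analysis for bounded reachability of hybrid systems. arXiv:1404.7171.

Ieong, S.; Lambert, N.; Shoham, Y.; and Brafman, R. 2007. Near-optimal search in continuous domains. In *Proc. 22nd AAAI Conf. on Artificial Intelligence*.

Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Piyavskii, S. A. 1972. An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.* 12(4):57–67.

Shubert, B. O. 1972. A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.* 9(3):379–388.

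## Appendix

The first proof is the computation behind the constants $N(j)$ of Ieong *et al.*, carried out for fixed action sequences.

*Proof (Lemma 1).* Change the actions one at a time. Moving the $i$-th action by a distance $\Delta$ changes its own cost by at most $c_a\Delta$. For $0\le l\le k-i$, it moves the state after action $i+l$ by at most $t_at_s^{\,l}\Delta$. The last of these states enters $f$ through $H$, and each of the others through one cost term. So $f$ changes by at most $N(k-i)\Delta$. Sum over $i$. □

*Proof (Theorem 5).* If Step 3 is reached at $p$, then $E(p)\ne U(p)$, so $E(p)$ equals its uncapped value. The proof of Theorem 1 therefore applies unchanged.

For the lower bound, let $x$ be a complete plan of any length. Run the trace from the proof of Theorem 2, stopping also on reaching depth $|x|$. Inequality (2) still holds, since a capped value is at most the uncapped one. If the trace stops at an initial assignment, then $L\le g(x)$ as before.

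Otherwise it stops at $k=|x|$. Every value assigned to $E(q_k)$ is at most $U(q_k)$, so $y_k\le U(q_k)$. Lemma 1 does not use admissibility, so with the enlarged $N$ it applies to $U$ as well as to $f$. Hence
$$L\le U(q_k)-\sum_{i=1}^kN(k-i)\|x_i-b_i\|\le U(x)=g(x),$$
where the equality holds because $H$ and $\rho$ vanish on $\mathcal G$. Thus $L\le C^*$.

Finally, (3) still holds. If $p$ is complete or has length $d$, then $f(p)=E(p)\le L+\epsilon$. Otherwise
$$f(p)+K\rho(s_p)=E(p)\le L+\epsilon\le C^*+\epsilon,$$
and both terms on the left are nonnegative. □
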